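\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ln}{\mathbf{L}_n}
\newcommand{\An}{\mathbf{A}_n}
\newcommand{\Dn}{\mathbf{D}_n}
\newcommand{\Pn}{\mathbf{P}_n}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{A Critical Dimension for the Uniform Convergence of\\ Manifold Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Manifold neural networks alternate spectral filters with a pointwise activation, and are implemented on point clouds by means of a graph Laplacian. The error bound of Chew, Needell, and Perlmutter for this implementation contains the supremum norm of the hidden features. We ask whether that norm is finite, and whether the implementation converges at every vertex. For ReLU networks with bounded Lipschitz filters and smooth inputs, both answers depend only on the intrinsic dimension $d$: both properties always hold if $d\le2$, and both fail for some two-layer network on every closed manifold with $d\ge3$. More generally, all such networks converge in $L^p$ if and only if $\beta=\frac32-d(\frac12-\frac1p)$ is positive. In that case the error at bandwidth $t$ is at most $t^{\beta/4-o(1)}$ at every fixed depth. This exponent is optimal on spheres for every $p$, and on every manifold for $p=2$.
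\end{abstract}

\section{Introduction}

Geometric deep learning \cite{bronstein} designs convolutional architectures for data on graphs and manifolds. In a manifold neural network (MNN), each convolution is a function $h(\cL)$ of the Laplace--Beltrami operator. When the manifold is known only through $n$ sample points, one builds a graph on these points and runs the same network with the graph Laplacian in place of $\cL$. Wang, Ruiz, and Ribeiro \cite{wrr} studied the limit of this procedure. Chew, Needell, and Perlmutter \cite{cnp} then stated a mean-square rate for bandlimited inputs and bounded Lipschitz filters.

The bound in \cite{cnp} contains one factor that is left unestimated: the largest supremum norm of a hidden feature. The hypotheses clearly control the $L^2$ norms of the features. \emph{Do they also make the features bounded, and does the graph network converge at every vertex?} The second question matters whenever the output is used as a prediction for an individual data point.

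To our knowledge, later quantitative results for these networks \cite{wrr2,mfcn,wcr} measure the error in mean square. They also limit the effect of high frequencies by assumption, through bandlimited signals or through filters that decay or flatten out. That activations do not preserve bandlimited signals was discussed by Levie et al.\ \cite{levie}. For the graph Laplacian itself, there are uniform estimates for eigenvectors and heat kernels \cite{dww,cgl} and improved rates for eigenpairs below the top of the spectrum \cite{glv,divol}. These do not answer our question, since a filter that does not decay acts on the entire spectrum.

We show that the answer is yes for curves and surfaces and no in every higher dimension. We also find the exact range of $L^p$ norms in which convergence holds, together with the optimal worst-case exponent. The obstruction is geometric. ReLU creates a crease along a hypersurface, and the next filter may be a wave propagator that focuses the crease at a point. As a by-product, we find that the mean-square rate stated in \cite{cnp} fails for networks with more than one layer, and we determine the correct exponent.

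Several tools come from earlier work. Focusing is the classical reason why wave propagators are unbounded on $L^p$ \cite{littman}, and we implement it with the first term of Hadamard's parametrix \cite{sogge}. We compare the graph Laplacian with $(I-e^{-t\cL})/t$, as Wahl \cite{wahl} does; see also \cite{chengwu}. The two theorems from analysis on which we rely most are stated in Section~\ref{sec:mnn}.

\subsection{Notation}
Throughout, $\M\subset\mathbb R^D$ is a smooth, compact, connected $d$-dimensional submanifold without boundary and of volume one. The points $x_1,\dots,x_n$ are independent and uniform on $\M$. The operator $\cL\ge0$ has orthonormal eigenfunctions $\phi_i$ with eigenvalues $\lambda_i$, and $\|g\|_{H^s}=\|(I+\cL)^{s/2}g\|_2$. We write $u_\pm=\max\{\pm u,0\}$.

Norms $\|\cdot\|_p$ and inner products of vectors in $\mathbb R^n$ refer to the uniform probability measure on the vertices, while $|\cdot|$ is the Euclidean norm. We put $[\Pn g]_i=g(x_i)$. For each deterministic $g\in L^2(\M)$, this vector is defined almost surely. For $2\le p\le\infty$, we let $p'$ be the conjugate exponent and set
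\[
\gamma=d\Big(\frac12-\frac1p\Big),\qquad \beta=\frac32-\gamma .
\]
Positive constants $c,C$ may depend on everything except $n$ and the frequency parameter $K$ used in the appendices. An event holds \emph{with high probability} if its probability tends to one. With $t=t_n$ the bandwidth, $X\prec t^\mu$ means that for every $\delta>0$ we have $X\le t^{\mu-\delta}$ with high probability.

\section{Manifold Neural Networks}\label{sec:mnn}

A bounded function $h:[0,\infty)\to\mathbb R$ defines the filter $h(\cL)g=\sum_i h(\lambda_i)\langle g,\phi_i\rangle\phi_i$. We use the same class of filters as \cite{wrr,cnp}.

\begin{definition}[Admissible filters]
A filter is admissible if $h$ is Lipschitz and $\|h\|_\infty\le1$.
\end{definition}

\begin{definition}[Bandlimited functions]
A function is bandlimited if it is a finite linear combination of the $\phi_i$.
\end{definition}

Fix an activation $\sigma$, widths $F_0=1,F_1,\dots,F_L$, and admissible filters $h_\ell^{jq}$. The features of the MNN with input $f_0^1=f$ are
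\begin{equation}\label{eq:mnn}
f_\ell^j=\sigma\Big(\sum_{q=1}^{F_{\ell-1}}h_\ell^{jq}(\cL)f_{\ell-1}^q\Big),\qquad 1\le \ell\le L,\quad 1\le j\le F_\ell .
\end{equation}
The graph is given by
\[
k_t(x,y)=\frac{e^{-|x-y|^2/4t}}{(4\pi t)^{d/2}},\qquad
[\An]_{ij}=\frac{k_t(x_i,x_j)}{nt},\qquad
[\Dn]_{ii}=\sum_{j}[\An]_{ij},\qquad \Ln=\Dn-\An,
\]
where $\Dn$ is diagonal. Up to a rescaling of $t$, and the constant factor needed for $\Ln$ to approximate $\cL$, this is the graph used in \cite{cnp}. We always assume that
\begin{equation}\label{eq:band}
t\asymp n^{-a}\quad\text{for some }0<a\le\frac2{d+5},\qquad\text{so that}\qquad nt^{(d+5)/2}\ge c .
\end{equation}
This includes the choice $a=2/(d+6)$ made in \cite{cnp}. The graph features $\mathbf x_\ell^j$ are defined by \eqref{eq:mnn} with $\Ln$ in place of $\cL$ and with input $\Pn f$. We study the error
\[
\Err_{n,p}=\sum_{j=1}^{F_L}\|\mathbf x_L^j-\Pn f_L^j\|_p .
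\]

For bandlimited $f$, non-expansive $\sigma$, $d\ge2$, and $a=2/(d+6)$, Theorem~4 of \cite{cnp} asserts that with high probability
\begin{equation}\label{eq:cnp}
\Err_{n,2}\le C\frac{\sqrt{\log n}}{n^{2/(d+6)}}\max_{\ell,q}\|f_\ell^q\|_2
+C\frac{(\log n)^{1/4}}{n^{1/4+2/(d+6)}}\max_{\ell,q}\|f_\ell^q\|_\infty .
\end{equation}
The proof expands each hidden feature in finitely many eigenfunctions, which is not possible in general once $\sigma$ has been applied. What does survive the activation is a limited amount of smoothness.

\begin{theorem}[Bourdaud and Meyer \cite{bm}; see also Oswald \cite{oswald}]\label{thm:bm}
If $0\le s<3/2$, then $\||g|\|_{H^s}\le C_{s,d}\|g\|_{H^s}$ for every real-valued $g\in H^s(\mathbb R^d)$.
\end{theorem}

Since $\eta|g|=|\eta g|$ for $\eta\ge0$, a partition of unity transfers this estimate to $\M$. It then also holds for ReLU, because $g_+=(g+|g|)/2$. The next result will let us compare filters without using spectral gaps.

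\begin{theorem}[Aleksandrov and Peller, Section 10 of \cite{ap}]\label{thm:ap}
Let $0<\theta<1$, and let $h:\mathbb R\to\mathbb R$ have finite H\"older seminorm $[h]_\theta$. For bounded self-adjoint operators $X,Y$ and a bounded operator $R$,
\[
\|h(X)R-Rh(Y)\|\le C_\theta[h]_\theta\,\|XR-RY\|^\theta\,\|R\|^{1-\theta}.
\]
\end{theorem}

By passing to a direct sum, one may let $X$ and $Y$ act on different Hilbert spaces.

\section{Convergence in $L^p$ for Manifold Neural Networks}

Our main results are the following two theorems. All proofs are in the appendices.

\begin{theorem}\label{thm:upper}
Let $\sigma$ be ReLU or the absolute value, let the filters be admissible, and let $f$ be smooth. If $\beta>0$, then every feature belongs to $L^p(\M)$, is continuous if $p=\infty$, and
\[
\Err_{n,p}\prec t^{\beta/4}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $\nu\ge0$. On every $\M$ there is a smooth input $f$, which is bandlimited if $\nu>0$, with the following properties.
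\begin{enumerate}
\item[(a)] There is a two-layer ReLU network with admissible filters such that, for each $2\le p\le\infty$, we have $\Err_{n,p}\ge c\,t^{(\beta+\nu)/3}$ with high probability. If $\beta+\nu\le0$, one of its output features does not belong to $L^p(\M)$.
\item[(b)] There is a two-layer ReLU network with admissible filters such that $\Err_{n,2}\ge c\,t^{3/8+\nu/4}$ with high probability.
\end{enumerate}
\end{theorem}

Neither the input nor the networks depend on $n$. Appending identity filters gives examples of every depth $L\ge2$. Since $\beta\le0$ forces $d\ge3$, the case $\nu=0$ yields a complete dichotomy.

\begin{corollary}\label{cor}
For every $\M$ and every $2\le p\le\infty$, the following statements about ReLU networks with admissible filters and smooth inputs are equivalent.
\begin{enumerate}
\item[(i)] All features of all such networks belong to $L^p(\M)$.
\item[(ii)] For all such networks, $\Err_{n,p}\to0$ in probability.
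\item[(iii)] Either $d\le2$, or $d=3$ and $p<\infty$, or $d\ge4$ and $p<2d/(d-3)$.
\end{enumerate}
\end{corollary}

These results have several consequences.
\begin{itemize}
\item The factor $\max\|f_\ell^q\|_\infty$ in \eqref{eq:cnp} is always finite for ReLU networks when $d\le2$. With a bandlimited input, it can be infinite on every manifold with $d\ge4$, and also on the three-sphere (Section~\ref{sec:sphere}).
\item At the bandwidth of \cite{cnp}, the worst-case mean-square error is $n^{-3/(4d+24)+o(1)}$ on every manifold and at every fixed depth $L\ge2$. (Curves are covered by Section~\ref{sec:sphere}.) Layers after the second do not change the exponent.
\item The singularities are visible on the graph. If $f_L^j\notin L^p$, then $\|\mathbf x_L^j\|_p\to\infty$ in probability. Indeed, for bounded $\varphi$, Theorem~\ref{thm:upper} with $p=2$ and the law of large numbers give $\langle\mathbf x_L^j,\Pn\varphi\rangle/\|\Pn\varphi\|_{p'}\to\langle f_L^j,\varphi\rangle/\|\varphi\|_{p'}$, and this limit can be made arbitrarily large.
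\end{itemize}

One way to keep the features bounded is to damp the filters. The next result shows that the critical rate of decay for this purpose is $\lambda^{-(d-3)/4}$.

\begin{proposition}\label{prop}
Let $\alpha>0$, and consider ReLU networks with bandlimited inputs and admissible filters satisfying $|h(\lambda)|\le(1+\lambda)^{-\alpha}$. If $\beta+2\alpha>0$, all of their features belong to $L^p(\M)$. If $\beta+2\alpha<0$, this fails for some two-layer network on every $\M$.
\end{proposition}

\section{An Explicit Example on the Sphere}\label{sec:sphere}

The experiments in \cite{cnp} use a single layer on the two-sphere. On spheres, a second layer suffices to attain the exponent in Theorem~\ref{thm:upper} for all $p$ at once.

For an admissible $h$, let $\mathcal N(h)$ be the ReLU network whose first layer has the single filter $1$ and whose second layer has the two filters $h$ and $-h$. Its outputs are $(h(\cL)f_+)_\pm$. Subtracting one output channel from the other gives
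\begin{equation}\label{eq:two}
\Err_{n,p}\ge\|h(\Ln)\Pn f_+-\Pn h(\cL)f_+\|_p .
\end{equation}

Suppose that $\M$ is isometric to a round sphere, as every closed curve is. Fix a pole $o$. Let $0=\mu_0<\mu_1<\cdots$ be the distinct eigenvalues, and let $Y_k$ be the zonal harmonic of degree $k$ with $\|Y_k\|_2=1$ and $Y_k(o)>0$. Take $f=Y_1$, write $f_+=\sum_kc_kY_k$, and define
\begin{equation}\label{eq:tent}
h(\lambda)=\sum_{k\ge0}\operatorname{sign}(c_k)\Big(1-\frac{2|\lambda-\mu_k|}{\mu_1}\Big)_+ .
\end{equation}
These tents do not overlap, since $\mu_{k+1}-\mu_k\ge\mu_1$. Thus $h$ is admissible.

\begin{theorem}\label{thm:sphere}
For every $d\ge1$ and $2\le p\le\infty$, the network $\mathcal N(h)$ given by \eqref{eq:tent}, with input $Y_1$, satisfies $\Err_{n,p}\ge c\,t^{\beta/4}$ with high probability. If $\beta\le0$, one of its output features does not belong to $L^p(\M)$.
\end{theorem}

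On the two-sphere with $t\asymp n^{-1/4}$, this network has bounded features, uniform error $n^{-1/32+o(1)}$, and mean-square error $n^{-3/32+o(1)}$. The last of these contradicts \eqref{eq:cnp}. Repeated eigenvalues are not the cause, since Theorem~\ref{thm:lower}(b) gives a counterexample on every closed surface.

\section{Conclusions and Future Work}

We have determined the $L^p$ norms in which ReLU manifold neural networks have finite features and consistent graph implementations. Both properties are governed by the $3/2$ derivatives that ReLU preserves, and both fail in the supremum norm from dimension three onward.

Three questions remain open. First, for $p>2$ and $\beta>0$ on a manifold other than a sphere, we have only placed the worst-case exponent of $t$ between $\beta/4$ and $\beta/3$. Second, in the borderline case $\beta=0$, our counterexample has a bandlimited input on spheres but only a smooth input on other manifolds. Third, we have treated filters chosen independently of the sample and bandwidths satisfying \eqref{eq:band}. It would be useful to allow trained filters and smaller bandwidths.

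\appendices
\section{Proof of Theorem~\ref{thm:upper}}

Put
\[
\psi_t(\lambda)=\frac{1-e^{-t\lambda}}t,\qquad h_t=h\circ\psi_t .
\]
We first show that the graph network is close to the MNN whose filters are the $h_t$, and then compare the two continuum networks. Call a deterministic real function $g$, which may depend on $n$, \emph{regular} if $\sup_n\|g\|_{H^s}<\infty$ for every $s<3/2$. In the three lemmas below, $h$ is admissible.

\begin{lemma}\label{lem:l2}
If $g$ is regular, then
\[
\|h(\Ln)\Pn g-\Pn h_t(\cL)g\|_2\prec t^{3/4}\qquad\text{and}\qquad\|t\Ln\Pn g\|_2\prec t^{3/4}.
\]
\end{lemma}

\begin{proof}
Let $r$ be the geodesic distance between $x$ and $y$, let $k_t^\M$ be the heat kernel, and set
\[
\cL_tg(x)=\frac1t\int k_t(x,y)\big(g(x)-g(y)\big)\,dy .
\]
We use two standard expansions. For a fixed smooth $u$, we have $\cL_tu=\cL u+O(t)$ uniformly on $\M$ \cite{cl}. Uniformly on $\M\times\M$, we have \cite[Ch.~3]{rosenberg}
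\[
k_t^\M(x,y)=(4\pi t)^{-d/2}e^{-r^2/4t}\big(1+O(r^2+t)\big)+O(t^3).
\]
Since $cr\le|x-y|\le r$ and $|x-y|^2=r^2+O(r^4)$, it follows that
\begin{equation}\label{eq:kernel}
k_t\le CG_t,\qquad|k_t-k_t^\M|\le CtG_t,\qquad\text{where }G_t=t^{-d/2}e^{-cr^2/t}+t^2 .
\end{equation}
Note that $\int G_t(x,y)\,dy\le C$.

For smooth $g$, let $\rho_g(x,y)=g(y)-g(x)-\nabla g(x)\cdot(y-x)$. Then
\begin{equation}\label{eq:taylor}
\iint G_t|g(y)-g(x)|^2\le Ct\|g\|_{H^1}^2,\qquad\iint G_t|\rho_g|^2\le Ct^2\|g\|_{H^2}^2 .
\end{equation}
Indeed, the term $t^2$ in $G_t$, and the pairs for which $r$ exceeds half the injectivity radius, contribute at most $Ct^2\|g\|_{H^1}^2$. For the other pairs write $y=\exp_xv$. Since $y-x=v+O(|v|^2)$, Taylor's formula gives
\begin{align*}
|g(y)-g(x)|^2&\le|v|^2\int_0^1|\nabla g(\exp_x\tau v)|^2d\tau,\\
|\rho_g(x,y)|^2&\le C|v|^4\Big(|\nabla g(x)|^2+\int_0^1|\nabla^2g(\exp_x\tau v)|^2d\tau\Big).
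\end{align*}
Integrating, and using that the geodesic flow preserves $|v|$ and the measure $dx\,dv$, proves \eqref{eq:taylor}.

The operator $R_t=\cL_t-\psi_t(\cL)$ is given by
\[
R_tg(x)=\frac1t\int(k_t-k_t^\M)(x,y)\big(g(x)-g(y)\big)\,dy .
\]
By \eqref{eq:kernel}, \eqref{eq:taylor}, and the Cauchy--Schwarz inequality, $\|R_tg\|_2\le Ct^{1/2}\|g\|_{H^1}$. If $\iota:\M\to\mathbb R^D$ is the inclusion, then also
\[
R_tg=\nabla g\cdot R_t\iota-\frac1t\int(k_t-k_t^\M)\rho_g\,dy .
\]
Both $\cL_t\iota$ and $\psi_t(\cL)\iota$ equal $\cL\iota+O(t)$ uniformly, so $\|R_tg\|_2\le Ct\|g\|_{H^2}$. Splitting $g$ at the eigenvalue $1/t$, we obtain
\begin{equation}\label{eq:bias}
\|R_tg\|_2\le Ct^{s/2}\|g\|_{H^s},\qquad1\le s\le2 .
\end{equation}

Given $x_i$, the entry $[\Ln\Pn g]_i$ is $1/n$ times a sum of $n-1$ independent variables with mean $\cL_tg(x_i)$. By \eqref{eq:taylor} and \eqref{eq:band},
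\[
\mathbb E\|\Ln\Pn g-\Pn\cL_tg\|_2^2\le\frac1{nt^2}\iint k_t^2|g(x)-g(y)|^2
\le\frac{C\|g\|_{H^1}^2}{nt^{d/2+1}}\le Ct^{3/2}\|g\|_{H^1}^2 .
\]
Combining this with \eqref{eq:bias} gives
\begin{equation}\label{eq:comm}
\mathbb E\|\Ln\Pn g-\Pn\psi_t(\cL)g\|_2^2\le Ct^s\|g\|_{H^s}^2,\qquad1\le s\le3/2 .
\end{equation}

Let $\mathcal H$ be the Hilbert space of random vectors with squared norm $\mathbb E\|\cdot\|_2^2$. For fixed $n$, multiplication by $\Ln$ is a bounded self-adjoint operator $X$ on $\mathcal H$, and $h(X)$ is multiplication by $h(\Ln)$. The operator $Y=\psi_t(\cL)$ is bounded and self-adjoint on $H^s$, and $R=\Pn:H^s\to\mathcal H$ has norm at most one. By density, \eqref{eq:comm} holds on all of $H^s$ and says that $\|XR-RY\|\le Ct^{s/2}$.

Extend $h$ by $h(0)$ to the negative axis. It is then H\"older of every order $\theta<1$, so Theorem~\ref{thm:ap}, applied to the complexified spaces, gives
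\[
\mathbb E\|h(\Ln)\Pn g-\Pn h_t(\cL)g\|_2^2\le Ct^{\theta s}\|g\|_{H^s}^2 .
\]
The first claim follows from Markov's inequality, since $\theta s$ may be arbitrarily close to $3/2$. The second follows in the same way from \eqref{eq:comm} and $t\psi_t(\lambda)\le(t\lambda)^{s/2}$.
\end{proof}

The next lemma says that a graph filter cannot concentrate a vector much below the spatial scale $\sqrt t$, although the sample points are far closer together than that.

\begin{lemma}\label{lem:inverse}
Let $\delta>0$. With high probability, $\frac12\le t[\Dn]_{ii}\le2$ for all $i$, and all $\bv\in\mathbb R^n$ satisfy
\begin{align}
\|\bv\|_p&\le2\|t\Ln\bv\|_p+Ct^{-\gamma/2}\|\bv\|_2,\label{eq:inv1}\\
\|h(\Ln)\bv\|_p&\le\|\bv\|_p+Ct^{-\gamma/2-\delta}\|\bv\|_2 .\label{eq:inv2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:kernel}, $\int k_t(x,y)\,dy=1+O(t)$. Since $nt^{d/2+2}\ge ct^{-1/2}$, Bernstein's inequality and a union bound show that, with high probability,
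\begin{equation}\label{eq:deg}
\max_i\big|[\Dn]_{ii}-1/t\big|\le C .
\end{equation}
This gives the claim about the degrees. The symmetric nonnegative matrix $t\An$ then has row sums at most $2$ and entries at most $n^{-1}t^{-d/2}$. Hence $\|t\An\bv\|_2\le2\|\bv\|_2$ and $\|t\An\bv\|_\infty\le Ct^{-d/4}\|\bv\|_2$. By H\"older's inequality, $\|t\An\bv\|_p\le Ct^{-\gamma/2}\|\bv\|_2$. Now \eqref{eq:inv1} follows from $t\Dn\bv=t\Ln\bv+t\An\bv$.

For \eqref{eq:inv2}, consider the symmetric matrix $Q=h(\Ln)-h(\Dn)$. Fix $i$, let $e_i$ be the standard basis vector, and set $W=\Ln-[\Dn]_{ii}I$. Then $We_i=-\An e_i$. Since $h$ is bounded and Lipschitz, $|h(\lambda)-h(\mu)|\le C|\lambda-\mu|/|\lambda-\mu+\ii|$. The spectral theorem therefore gives
\[
|Qe_i|=\big|\big(h(\Ln)-h([\Dn]_{ii})I\big)e_i\big|\le C|(W+\ii)^{-1}\An e_i| .
\]
Moreover $\An=-W+(\Dn-[\Dn]_{ii}I)$, so $\|(W+\ii)^{-1}\An\|\le C$ by \eqref{eq:deg}. Consequently,
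\begin{equation}\label{eq:w}
|Qe_i|\le C|w|+C|\An(e_i-w)|\qquad\text{for every }w\in\mathbb R^n .
\end{equation}

We choose $w$ to be a vector of local polynomial regression weights. Fix $0<\eta<\min\{\delta,1\}/d$ and an integer $J$ with $\eta(J+1)\ge1+d/2$. Put $\varrho=t^{1/2+\eta}$, so that $n\varrho^d\ge c/t$. For each $j\ne i$ with $x_j$ within geodesic distance $\varrho$ of $x_i$, let $\varrho z_j$ be the normal coordinates of $x_j$ at $x_i$. Let $\mathbf m(z)$ be the vector of monomials of degree at most $J$, and set
\[
\Gamma=\frac1{n\varrho^d}\sum_j\mathbf m(z_j)\mathbf m(z_j)^T,\qquad
w_j=\frac{\mathbf m(z_j)^T\Gamma^{-1}\mathbf m(0)}{n\varrho^d},
\]
with all other entries of $w$ equal to zero. By Bernstein's inequality, $\Gamma$ converges in probability, uniformly in $i$, to the positive definite matrix $\int_{|z|<1}\mathbf m\mathbf m^Tdz$. In particular, at most $Cn\varrho^d$ indices $j$ occur. Thus, with high probability and for all $i$,
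\[
\sum_jw_j\mathbf m(z_j)=\mathbf m(0),\qquad\sum_j|w_j|\le C,\qquad|w|^2\le\frac C{n\varrho^d}.
\]

The derivatives of order $J+1$ of $k_t(x,\cdot)$ in normal coordinates are $O(t^{-(d+J+1)/2})$, uniformly in $x$. By Taylor's formula, each entry of $\An(e_i-w)$ has size at most $Cn^{-1}t^{-1-d/2+\eta(J+1)}\le C/n$. Hence \eqref{eq:w} gives $\sqrt n\,|Qe_i|\le C\varrho^{-d/2}$ for all $i$, which means that $\|Q\bv\|_\infty\le C\varrho^{-d/2}\|\bv\|_2$. As $\|Q\bv\|_2\le2\|\bv\|_2$, we conclude that $\|Q\bv\|_p\le C\varrho^{-\gamma}\|\bv\|_2$. Finally, $h(\Dn)$ is diagonal with entries in $[-1,1]$. This proves \eqref{eq:inv2}.
\end{proof}

\begin{lemma}\label{lem:lp}
Let $\beta>0$ and $\bar\beta=\min\{\beta,1\}$. If $g$ is regular, then $\|h(\Ln)\Pn g-\Pn h_t(\cL)g\|_p\prec t^{\bar\beta/2}$.
\end{lemma}

\begin{proof}
We first claim that every regular $u$ satisfies
\begin{equation}\label{eq:osc}
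\|t\Ln\Pn u\|_p\prec t^{\bar\beta/2}.
\end{equation}
Let $0<b<\bar\beta$. Since $b+\gamma<3/2$, the Sobolev embedding theorem bounds $u$ in $W^{b,p}$ if $p<\infty$, and in $C^b$ if $p=\infty$. Work on the event $t[\Dn]_{ii}\le2$ for all $i$. For $p<\infty$, Jensen's inequality gives
\[
\|t\Ln\Pn u\|_p^p\le\frac C{n^2}\sum_{i\ne j}k_t(x_i,x_j)|u(x_i)-u(x_j)|^p .
\]
Because $k_t\le Ct^{bp/2}r^{-d-bp}$, the right side has expectation at most $Ct^{bp/2}\|u\|_{W^{b,p}}^p$. For $p=\infty$ and small $\delta>0$, the pairs with $r\le t^{1/2-\delta}$ contribute at most $Ct^{b(1/2-\delta)}$ to each entry. The other pairs contribute less than any power of $t$. This proves \eqref{eq:osc}.

Now let $u=h_t(\cL)g$, which is regular, and let $\be=h(\Ln)\Pn g-\Pn u$. Then
\[
t\Ln\be=h(\Ln)\,t\Ln\Pn g-t\Ln\Pn u .
\]
Note that $3/4-\gamma/2=\beta/2\ge\bar\beta/2$. Hence \eqref{eq:inv2}, \eqref{eq:osc}, and the second estimate in Lemma~\ref{lem:l2} give $\|t\Ln\be\|_p\prec t^{\bar\beta/2}$. The result follows from \eqref{eq:inv1} and the first estimate in Lemma~\ref{lem:l2}.
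\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $g_\ell^j$ be the features of the MNN with input $f$ in which every filter $h$ is replaced by $h_t$. Filters bounded by one are contractions on every $H^s$. By Theorem~\ref{thm:bm} and induction, all $f_\ell^j$ and $g_\ell^j$ are regular. Since $\gamma<3/2$, the assertion about the features follows from the Sobolev embedding theorem.

Let $\be_\ell^j=\mathbf x_\ell^j-\Pn g_\ell^j$, so that $\be_0^1=0$. Since $\sigma$ is non-expansive, we have, with $h=h_\ell^{jq}$ in each summand,
\[
\|\be_\ell^j\|_p\le\sum_q\Big(\|h(\Ln)\be_{\ell-1}^q\|_p+\|h(\Ln)\Pn g_{\ell-1}^q-\Pn h_t(\cL)g_{\ell-1}^q\|_p\Big).
\]
The same inequality holds for $\|\cdot\|_2$, so Lemma~\ref{lem:l2} and induction give $\|\be_\ell^j\|_2\prec t^{3/4}$. A second induction, using \eqref{eq:inv2} and Lemma~\ref{lem:lp}, gives $\|\be_\ell^j\|_p\prec t^{\bar\beta/2}$.

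It remains to compare $g_\ell^j$ with $f_\ell^j$. Let $\gamma<s'<s<3/2$. Since $0\le\lambda-\psi_t(\lambda)\le t\lambda^2/2$,
\[
|h(\lambda)-h_t(\lambda)|\le C\min\{t\lambda^2,1\}\le Ct^{s/4}\lambda^{s/2}.
\]
Induction on the layers gives $\|g_\ell^j-f_\ell^j\|_2\le Ct^{s/4}$. This difference is also bounded in $H^s$, so interpolation yields
\[
\|g_\ell^j-f_\ell^j\|_p\le C\|g_\ell^j-f_\ell^j\|_{H^{s'}}\le Ct^{(s-s')/4}.
\]
Here $s-s'$ may be arbitrarily close to $\beta$. By Markov's inequality if $p<\infty$, and directly if $p=\infty$, we obtain $\|\Pn(g_\ell^j-f_\ell^j)\|_p\prec t^{\beta/4}$. Since $\beta\le3/2$ implies $\bar\beta/2\ge\beta/4$, the proof is complete.
\end{proof}

\section{Proof of Theorem~\ref{thm:sphere}}

Our lower bounds use test functions at a frequency $K$. We will repeatedly use the identity $(d-3)/2=d/p-\beta$.

\begin{lemma}\label{lem:test}
Let $f$ be smooth, $h$ admissible, $0\le\nu<1/2$, and $1\le K=K_n\le t^{-1/3}$. Suppose that deterministic functions $\varphi=\varphi_n$ satisfy
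\[
\|\varphi\|_{p'}\le CK^{d/p},\qquad\|\varphi\|_\infty\le CK^d,\qquad
|\langle(h-h_t)(\cL)f_+,\varphi\rangle|\ge cK^{(d-3)/2-\nu}.
\]
Then the network $\mathcal N(h)$ satisfies $\Err_{n,p}\ge cK^{-\beta-\nu}$ with high probability. The same statement holds along any subsequence of $n$.
\end{lemma}

\begin{proof}
The hypotheses give $\|\varphi\|_2\le CK^{d/2}$, and \eqref{eq:band} gives $K^d/n\le Ct^2$. Let $w=(h-h_t)(\cL)f_+$. By Lemma~\ref{lem:l2},
\[
\Pn h(\cL)f_+-h(\Ln)\Pn f_+=\Pn w+\be,\qquad K^{-d/2}|\langle\be,\Pn\varphi\rangle|\prec t^{3/4}.
\]
The variable $\langle\Pn w,\Pn\varphi\rangle$ has mean $\langle w,\varphi\rangle$ and standard deviation at most $Cn^{-1/2}K^d\le CtK^{d/2}$. On the other hand, $|\langle w,\varphi\rangle|\ge cK^{d/2-2}\ge ct^{2/3}K^{d/2}$. Thus, with high probability,
\[
|\langle\Pn w+\be,\Pn\varphi\rangle|\ge\tfrac12|\langle w,\varphi\rangle| .
\]
Next, $\|\Pn\varphi\|_{p'}^{p'}$ has mean at most $CK^{d(p'-1)}$ and variance at most $CK^{2d(p'-1)}K^d/n$. Hence $\|\Pn\varphi\|_{p'}\le CK^{d/p}$ with high probability. H\"older's inequality and \eqref{eq:two} finish the proof.
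\end{proof}

We also note that if $\|\varphi_K\|_1\le C$ and $\|\varphi_K\|_\infty\le CK^d$, then $\|\varphi_K\|_{p'}\le CK^{d/p}$. Approximating $u$ by bounded functions then shows that
\begin{equation}\label{eq:littleo}
\langle u,\varphi_K\rangle=o(K^{d/p})\quad\text{as }K\to\infty,\qquad\text{if }u\in L^p\text{ and }p<\infty .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
The eigenvalue $\mu_k$ is a constant multiple of $k(k+d-1)$. The number $Y_k(o)^2$ is its multiplicity, so $Y_k(o)\asymp k^{(d-1)/2}$. The formula for a Gegenbauer polynomial at zero shows that, on the equator,
\[
|Y_{2j}|=Y_{2j}(o)\,\frac{\Gamma(j+1/2)\,\Gamma(d/2)}{\Gamma(1/2)\,\Gamma(j+d/2)}\asymp1 .
\]
The distribution $(\cL-\mu_1)f_+$ is a nonzero multiple of the surface measure on the equator. Pairing it with $Y_k$ gives $|c_k|\asymp k^{-2}$ for even $k\ge2$.

Let $\varphi_K=k^\M_{1/K^2}(o,\cdot)$. Then $\|\varphi_K\|_1=1$, $\|\varphi_K\|_\infty\le CK^d$, and
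\[
\langle(h-h_t)(\cL)f_+,\varphi_K\rangle=\sum_k\big(|c_k|-h_t(\mu_k)c_k\big)e^{-\mu_k/K^2}Y_k(o).
\]
Every term is nonnegative. Take $K=t^{-1/4}$. For $K\le k\le2K$, we have $\mu_k-\psi_t(\mu_k)\asymp1$, whereas the neighboring eigenvalues are at distance of order $K$. For large $n$, therefore, only the $k$th tent in \eqref{eq:tent} can be nonzero at $\psi_t(\mu_k)$, and its height there is at most $1-c$. The even $k$ in this range contribute at least
\[
cK\cdot K^{-2}\cdot K^{(d-1)/2}=cK^{(d-3)/2}.
\]
Lemma~\ref{lem:test} with $\nu=0$ gives $\Err_{n,p}\ge ct^{\beta/4}$ with high probability.

If $\beta\le0$, then $d\ge3$ and
\[
\langle h(\cL)f_+,\varphi_K\rangle\ge c\sum_{2\le k\le K,\ k\text{ even}}k^{(d-5)/2}.
\]
This sum tends to infinity, so $h(\cL)f_+\notin L^\infty$. It is also at least $cK^{d/p-\beta}$, so \eqref{eq:littleo} shows that $h(\cL)f_+\notin L^p$ when $p<\infty$.
\end{proof}

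\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop}}

Let $d\ge2$. Fix $x_0\in\M$ and $r_0>0$ with $5r_0$ smaller than the injectivity radius. We use normal coordinates at $x_0$, in polar form $(r,\omega)$, and write the volume element as $\Theta\,r^{d-1}dr\,d\omega$. Choose a smooth cutoff $\zeta(r)$ equal to one for $r\le3r_0$ and to zero for $r\ge4r_0$. For a function $v$ on $\mathbb R^d$, define the function $Tv=\zeta\Theta^{-1/2}v$ on $\M$. The map $T$ is bounded between the corresponding Lebesgue and Sobolev spaces.

Let $\chi_0$ be smooth and nonincreasing, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Then $\chi(\rho)=\chi_0(\rho/2)-\chi_0(\rho)$ is nonnegative and supported in $[1,4]$. Let $v_K$ be the radial function with Fourier transform $\chi(|\xi|/K)$, and put $\varphi_K=Tv_K$. Scaling and a telescoping sum give
\begin{equation}\label{eq:phi}
\|\varphi_K\|_1\le C,\qquad\|\varphi_K\|_\infty\le CK^d,\qquad\|\varphi_K\|_{H^{-2}}\le CK^{d/2-2},\qquad
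\sup_J\Big\|\sum_{j=0}^J\varphi_{2^j}\Big\|_1<\infty .
\end{equation}

\begin{lemma}[Focusing]\label{lem:focus}
Let $\nu=0$, or let $\nu=(d-1)/(2N)$ for an integer $N\ge d$. There are a smooth function $f$, bandlimited if $\nu>0$, and a complex number $z_0\ne0$ with the following property. Suppose that, for large $K$, the functions $m_K:[0,\infty)\to[-2,2]$ satisfy
\[
m_K(K^2\rho^2)=\Re\big(e^{\ii r_0K\rho}b_K(\rho)\big),\qquad\tfrac12\le\rho\le5,
\]
where $b_K\to b$ in $C^\infty([\frac12,5])$. Then
\[
\lim_{K\to\infty}\frac{\langle m_K(\cL)f_+,\varphi_K\rangle}{K^{(d-3)/2-\nu}}
=\Re\Big(z_0\int b(\rho)\chi(\rho)\rho^{(d-5)/2-\nu}d\rho\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the input.} We construct $f$ so that the bounded function
\[
S(r)=\zeta(r)r^{d-1}\int f_-(r,\omega)\,\Theta(r,\omega)^{1/2}d\omega
\]
satisfies, for some $c_1>0$,
\begin{equation}\label{eq:S}
S(r_0-z)=(c_1+o(1))\,z_+^{1+\nu}\qquad\text{as }z\to0 .
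\end{equation}
For $\nu=0$, any smooth $f$ equal to $r-r_0$ near $\{r=r_0\}$ will do.

For $\nu>0$, fix $\omega_0$ and a smooth $f_*$ equal to $r-r_0+|\omega-\omega_0|^{2N}$ near $\{r=r_0\}$. Bandlimited functions are dense in $C^{2N+1}(\M)$. Their $2N$-jets at $(r_0,\omega_0)$ therefore form a dense subspace of a finite-dimensional space, so they include all jets. After approximating $f_*$ and correcting the jet, we obtain a bandlimited $f$ that has the same $2N$-jet as $f_*$ and is as close to it in $C^{2N+1}$ as we wish. For $r=r_0-z$ near $r_0$, we may thus assume that
\[
|f-f_*|\le\varepsilon\big(|z|+|\omega-\omega_0|\big)^{2N+1}\le\tfrac12\big(|z|+|\omega-\omega_0|^{2N}\big)
\]
with $\varepsilon$ small. Then $f_-=0$ for $z\le0$. For $z>0$, it is supported where $|\omega-\omega_0|^{2N}\le3z$, and there $f=-z+|\omega-\omega_0|^{2N}+o(z)$ uniformly. Rescaling $\omega-\omega_0$ by $z^{1/(2N)}$ gives \eqref{eq:S}.

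\emph{Step 2: reduction to Euclidean space.} Let $\Delta$ be the Euclidean Laplacian. On radial functions, $-\cL v=\Delta v+(\partial_r\log\Theta)\partial_rv$. Hence
\[
\cL(\Theta^{-1/2}v)=-\Theta^{-1/2}\Delta v+v\,\cL\Theta^{-1/2}.
\]
Applying this to $\zeta w_\tau$, where $w_\tau=\cos(\tau\sqrt{-\Delta})v_K$, gives
\[
(\partial_\tau^2+\cL)Tw_\tau=\zeta w_\tau\,\cL\Theta^{-1/2}-\Theta^{-1/2}\big(2\nabla\zeta\cdot\nabla w_\tau+w_\tau\Delta\zeta\big).
\]
The first term on the right has $H^{-2}$ norm at most $C\|w_\tau\|_{H^{-2}}\le CK^{d/2-2}$. The second is supported where $3r_0\le r\le4r_0$. For $|\tau|\le2r_0$, it is smaller than any power of $1/K$, by non-stationary phase. Duhamel's formula gains one derivative, so
\[
\|\cos(\tau\sqrt\cL)\varphi_K-Tw_\tau\|_{H^{-1}}\le CK^{d/2-2},\qquad|\tau|\le2r_0 .
\]
For all other $\tau$, the left side is at most $CK^{d/2}$.

Consider $F(\rho)=\Re\big(e^{\ii\tau_0\rho}\tilde b(\rho/K)\big)$, where $\tau_0\in\{0,r_0\}$ and $\tilde b$ ranges over a bounded set of smooth functions supported in $[\frac12,5]$. For $\tau\ge0$ and every $J$, the cosine transform of $F$ is bounded by $C_JK(1+K|\tau-\tau_0|)^{-J}$. Integrating the preceding estimates against it gives
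\[
\|F(\sqrt\cL)\varphi_K-TF(\sqrt{-\Delta})v_K\|_{H^{-1}}\le CK^{d/2-2}.
\]
Choose $\chi_1\in C_c^\infty((\frac12,5))$ equal to one on $[1,4]$. Apply this estimate first to $F(\rho)=\chi_1(\rho/K)$ and then to $F(\rho)=\chi_1(\rho/K)m_K(\rho^2)$. Since $m_K(\cL)$ has norm at most $2$ on $H^{-1}$, we obtain
\[
\|m_K(\cL)\varphi_K-TU_K\|_{H^{-1}}\le CK^{d/2-2},\qquad U_K=m_K(-\Delta)v_K .
\]
Now write $f_+=f+f_-$. We have $f_-\in H^1$, and $|\langle m_K(\cL)f,\varphi_K\rangle|\le CK^{d/2-2}$ by \eqref{eq:phi}. Therefore
\begin{equation}\label{eq:reduce}
\langle m_K(\cL)f_+,\varphi_K\rangle=\int_0^{4r_0}S(r)U_K(r)\,dr+O(K^{d/2-2}).
\end{equation}
The remainder is $o(K^{(d-3)/2-\nu})$, because $\nu<1/2$.

\emph{Step 3: the main term.} By Fourier inversion,
\[
U_K(r)=\Big(\frac K{2\pi}\Big)^d\int\Re\big(e^{\ii r_0K\rho}b_K(\rho)\big)\chi(\rho)\rho^{d-1}\int_{S^{d-1}}e^{\ii Kr\rho\omega_1}d\omega\,d\rho .
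\]
The standard Bessel asymptotics state that, for $y\ge1$,
\[
\int_{S^{d-1}}e^{\ii y\omega_1}d\omega=y^{-(d-1)/2}\Re\big(e^{-\ii y}B(y)\big),
\]
where $B^{(j)}(y)=O(y^{-j})$ for every $j$ and $B(y)\to B_\infty\ne0$ as $y\to\infty$. Insert this formula when $r\ge r_0/2$, and integrate by parts in $\rho$. When $r\le r_0/2$, integrate by parts directly for each fixed $\omega$. We find that, for every $J$,
\[
|U_K(r)|\le C_JK^{(d+1)/2}(1+K|r-r_0|)^{-J},\qquad0\le r\le4r_0 .
\]
Near $r=r_0$, the terms with phase $\pm K\rho(r_0+r)$ are negligible. So for each fixed $u$, with a constant $c_2>0$ depending only on $d$ and $r_0$,
\[
K^{-(d+1)/2}U_K(r_0-u/K)\to V(u)=c_2\Re\Big(B_\infty\int e^{\ii u\rho}b(\rho)\chi(\rho)\rho^{(d-1)/2}d\rho\Big).
\]
By \eqref{eq:S}, $|S(r)|\le C|r-r_0|^{1+\nu}$ for all $r$. Dominated convergence now shows that the integral in \eqref{eq:reduce}, divided by $K^{(d-3)/2-\nu}$, tends to $c_1\int_0^\infty u^{1+\nu}V(u)\,du$. To evaluate this, insert a factor $e^{-\varepsilon u}$, use
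\[
\int_0^\infty u^{1+\nu}e^{-(\varepsilon-\ii\rho)u}du=\Gamma(2+\nu)(\varepsilon-\ii\rho)^{-2-\nu},
\]
and let $\varepsilon\downarrow0$. The lemma follows with $z_0=c_1c_2B_\infty\Gamma(2+\nu)e^{\ii\pi(2+\nu)/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Decreasing a positive $\nu$ only strengthens the theorem, so we may take $\nu$ and $f$ as in Lemma~\ref{lem:focus}.

For (a), consider the admissible filter
\begin{equation}\label{eq:wave}
h(\lambda)=\cos\big(r_0\sqrt{\max\{\lambda,1\}}+\vartheta\big).
\end{equation}
Lemma~\ref{lem:focus} applies to $m_K=h$, with $b=e^{\ii\vartheta}$. If $t=K^{-3}$, then
\[
\sqrt{\psi_t(K^2\rho^2)}=K\rho-\rho^3/4+O(1/K)\qquad\text{in }C^\infty([\tfrac12,5]).
\]
So the lemma also applies to $m_K=h-h_t$, with $b(\rho)=e^{\ii\vartheta}(1-e^{-\ii r_0\rho^3/4})$. In both cases, $e^{-\ii\vartheta}\int b\chi\rho^{(d-5)/2-\nu}d\rho$ is independent of $\vartheta$ and has positive real part. We may therefore fix $\vartheta$ so that both limits in the lemma are nonzero.

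The second limit, \eqref{eq:phi}, and Lemma~\ref{lem:test} with $K=t^{-1/3}$ show that $\mathcal N(h)$ satisfies $\Err_{n,p}\ge ct^{(\beta+\nu)/3}$ with high probability. The first limit says that
\[
\langle h(\cL)f_+,\varphi_K\rangle=(c_3+o(1))K^{d/p-\beta-\nu},\qquad c_3\ne0 .
\]
Suppose that $\beta+\nu\le0$. If $p<\infty$, then $h(\cL)f_+\notin L^p$ by \eqref{eq:littleo}. If $p=\infty$, the pairings with $\sum_{j\le J}\varphi_{2^j}$ are unbounded, so $h(\cL)f_+\notin L^\infty$ by \eqref{eq:phi}.

For (b), let $K=t^{-1/4}/5$, and let $\Pi$ be the spectral projection of $\cL$ onto $I_K=[K^2/4,25K^2]$. Apply Lemma~\ref{lem:focus} to $m_K=h\mathbf 1_{I_K}$, with $h$ as in \eqref{eq:wave}. Since $\|\varphi_K\|_2\le CK^{d/2}$, this gives $\|\Pi f_+\|_2\ge cK^{-3/2-\nu}$.

On $I_K$ we have $c\le\lambda-\psi_t(\lambda)\le1/2$, and hence $|e^{\ii\lambda}-e^{\ii\psi_t(\lambda)}|\ge c$. For each large $n$, one of the two filters $\tilde h\in\{\cos,\sin\}$ therefore satisfies
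\[
\|w\|_2\ge cK^{-3/2-\nu},\qquad w=\Pi(\tilde h-\tilde h_t)(\cL)f_+ .
\]
Let $\varphi=K^{d/2}w/\|w\|_2$. Since $\sum_{\lambda_i\in I_K}\phi_i(x)^2\le Ck^\M_{1/K^2}(x,x)\le CK^d$, we have $\|\varphi\|_\infty\le CK^d$. Also $\langle(\tilde h-\tilde h_t)(\cL)f_+,\varphi\rangle=K^{d/2}\|w\|_2$. Apply Lemma~\ref{lem:test} with $p=2$ along each of the two subsequences. It follows that the network with first-layer filter $1$ and second-layer filters $\pm\cos,\pm\sin$ satisfies $\Err_{n,2}\ge cK^{-3/2-\nu}\ge ct^{3/8+\nu/4}$ with high probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
All features are regular, so each argument of $\sigma$ in \eqref{eq:mnn} belongs to $H^{s+2\alpha}$ for every $s<3/2$. If $\beta+2\alpha>0$, it belongs to $L^p$, and so does its positive part.

If $\beta+2\alpha<0$, apply Lemma~\ref{lem:focus} with $0<\nu<-\beta-2\alpha$, and let $h$ be the filter \eqref{eq:wave} with the phase chosen above. Use the input $(I+\cL)^\alpha f$, the first-layer filter $(1+\lambda)^{-\alpha}$, and the second-layer filters $\pm(1+\lambda)^{-\alpha}h(\lambda)$. The outputs are $u_\pm$, where $u=(I+\cL)^{-\alpha}h(\cL)f_+$. For an integer $J\ge\alpha$, the function
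\[
m_K(\lambda)=K^{2\alpha}(1-e^{-\lambda/K^2})^J(1+\lambda)^{-\alpha}h(\lambda)
\]
is bounded by one. It satisfies the hypothesis of Lemma~\ref{lem:focus} with $b$ equal to $e^{\ii\vartheta}$ times a positive function, so the limit there is nonzero. Since the heat semigroup is a contraction on $L^p$, we conclude that $\|u\|_p\ge cK^{-\beta-2\alpha-\nu}$ for all large $K$. Thus $u\notin L^p$.
\end{proof}

\end{document}
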